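# Minimax Regret for News Dissemination: From log T to log log T as the Radius Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Su's model of news dissemination. It is a logistic regression problem in dimension $\tau$ in which each user is drawn from a ball of radius $\epsilon$ around the current estimate. Both the estimate and the unknown topic vector have norm at most $H$. Su gave an $O(\log T)$ bound on the expected regret and an $O(\sqrt T)$ bound on the training regret.

For fixed $\tau,\epsilon$ and a known horizon $T$, we determine the minimax expected regret up to an additive $o(1)$, for every $H\ge\log^4T$ including $H=\infty$. The formula decreases with $H$. For $H\ge\sqrt{T\log T}$ it is $(\tau/2+1)\log\log T$ plus an explicit constant, and the minimax mean training regret is $\Theta(\log\log T)$. For fixed finite $H$, the minimax expected regret is $\frac\tau2\log T+O(\log\log T)$.

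## 1 Introduction

A service that pushes a fresh news item learns its topic from the people who receive it, and it also decides who those people are. Massoulié, Ohannessian and Proutière [2] studied this loop for items with one topic. Su [1] proposed a multi-topic version in which a single vector $\theta_t$ both selects the next user and predicts that user's feedback. Using strong convexity of the expected loss, [1] shows that stochastic gradient descent (SGD) has expected regret $O(\log T)$. We ask how far any algorithm can improve on this.

Earlier work suggests that only the constant can be improved. For a smooth $\tau$-parameter family with independent data, the minimax expected regret is $\frac\tau2\log T+O(1)$, and it can only grow with the parameter set [3, 4]. For logistic regression with arbitrary covariates, the algorithms of [5] have logarithmic regret with a constant that is exponential in the range of the log-odds. When that range is large, every algorithm that predicts within the model has polynomial regret [6]. Predicting outside the model restores a bound of order $\tau\log T$ [7, 8], and this order is necessary [9]. The general bounds for losses that are strongly convex in expectation are also logarithmic [10].

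Su's model behaves differently. Once the algorithm knows a direction that is positively correlated with the news, it can move its estimate far out in that direction. It then predicts that users will like the news, and it meets only users who do. Its loss nearly vanishes although its estimate is wrong. A move in a bad direction is very expensive, so evidence must be collected first. We compute the exact price of this evidence.

That a predictor can gain by making outcomes predictable is a known theme in performative prediction [11, 12]. We also use several classical tools:

- the link between regret and information [3, 4], in the variational form of [13];
- the change of measure of Lai and Robbins [14];
- exponential weights for exp-concave losses [5].

Iterated logarithms also arise as the price of an unknown alternative in sequential testing [15]. The contribution here is the minimax formula, with its lower bound and an algorithm that attains it.

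## 2 Online Learning with Self-Selected Users

### 2.1 Problem Description

Fix $\tau\ge1$ and $\epsilon>0$. Let $\mathcal F=\{u\in\mathbb R^\tau:\|u\|\le H\}$, where $H=\infty$ is allowed. The news $\theta^*\in\mathcal F$ is unknown. The algorithm knows $T,H,\epsilon$ and may be randomized.

In round $t$ it chooses $\theta_t\in\mathcal F$. It then observes a user $x_t=\theta_t+\delta_t$, with $\delta_t$ uniform in the ball of radius $\epsilon$ about $0$. As in [1, Section 3.4], the sampling ball is not truncated to $\mathcal F$. The feedback $y_t\in\{0,1\}$ equals $1$ with probability $h(x_t^\top\theta^*)$, where $h(z)=1/(1+e^{-z})$. The loss is

$$L_t(u)=\log(1+e^{x_t^\top u})-y_t\,x_t^\top u\ \ge 0 .$$

The expected regret and the training regret of [1] are

$$ER_T(\theta^*)=E\sum_{t\le T}\big(L_t(\theta_t)-L_t(\theta^*)\big),\qquad R_T=\sum_{t\le T}L_t(\theta_t)-\inf_{u\in\mathcal F}\sum_{t\le T}L_t(u).$$

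Let $V(T,H)$ be the infimum over algorithms of $\sup_{\theta^*\in\mathcal F}ER_T(\theta^*)$. Define $V_{\rm tr}(T,H)$ in the same way from $E[R_T]$.

### 2.2 Results

Put $J=\epsilon^2/(4(\tau+2))$, so that $E[\delta_t\delta_t^\top]=4JI$. Put $r_0=\log(TH^2)/H$, with $r_0=0$ if $H=\infty$. Define

$$W=W_1+W_2,\qquad W_1=\frac{(JTr_0^2/2)^{\tau/2}}{\Gamma(\tau/2+1)},\qquad W_2=\frac{\tau}{\tau+2}\cdot\frac{(\log T)^{\tau/2+1}}{\Gamma(\tau/2+1)} .$$

**Theorem 1.** *Fix $\tau$ and $\epsilon$. As $T\to\infty$, uniformly over $\log^4T\le H\le\infty$,*

$$V(T,H)=\log W-\frac\tau2+o(1).$$

For $H=T^a$ with $0<a<1/2$, this is $\frac\tau2(1-2a)\log T+\tau\log\log T+O(1)$. For $H\ge\sqrt{T\log T}$ it becomes

$$V(T,H)=\Big(\frac\tau2+1\Big)\log\log T+\log\frac{\tau\,e^{-\tau/2}}{(\tau+2)\,\Gamma(\tau/2+1)}+o(1),$$

and the constant does not depend on $\epsilon$.

**Theorem 2.** *Under the same conditions, $V(T,H)\le V_{\rm tr}(T,H)\le\log W+O(\log\log T)$. In particular $V_{\rm tr}(T,H)=\Theta(\log\log T)$ for $H\ge\sqrt T$.*

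**Theorem 3.** *For fixed $\tau$, $\epsilon$ and $0<H<\infty$, we have $V(T,H)=\frac\tau2\log T+O(\log\log T)$.*

To interpret $W$, let $\nu_0(r)=4\log(1/r)/(Jr^2)$. Polar coordinates give

$$W_1=\int_{\|u\|\le r_0}\Big(\frac{JT}{2\pi}\Big)^{\tau/2}du,\qquad W_2=\int_{T^{-1/2}\le\|u\|\le1}\Big(\frac{J\nu_0(\|u\|)}{2\pi}\Big)^{\tau/2}du. \tag{1}$$

A news vector of norm below $r_0$ has to be learned for all $T$ rounds. One of much larger norm $r$ has to be learned for about $\nu_0(r)$ rounds. So Theorem 1 is the Clarke–Barron formula [4] with a sample size that depends on the parameter.

### 2.3 Conventions

Except in Section 6.2, we assume that $H\ge\log^4T$ and that $T$ is large. Write $\Phi=\log W$. Then

$$r_0=O(\log^{-3}T),\qquad \tfrac54\log\log T\le\Phi\le\tau\log T,\qquad \Phi\ge c\log T\ \text{ if }H\le T^{1/4}. \tag{2}$$

We fix $\gamma\in(0,1/100)$, let $T\to\infty$, and finally let $\gamma\to0$. Positive constants $c,C$ and asymptotic notation may depend on $\tau,\epsilon,\gamma$, but not on $H$ or $\theta^*$. The constant in $O(\gamma)$ does not depend on $\gamma$.

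We use two martingale inequalities. Vectors and matrices are treated entry by entry.

- *Azuma–Hoeffding.* Let $|\xi_t|\le b_t$ with $b_t$ predictable and $\sum b_t^2\le B$. The partial sums of $\xi_t-E[\xi_t\mid\text{past}]$ reach $z>0$ with probability at most $e^{-z^2/(2B)}$.
- *Freedman [16].* Let a martingale start at $0$, with increments bounded by $b$ and total conditional variance at most $v$. It reaches $z>0$ with probability at most $\exp(-z^2/(2v+2bz/3))$.

## 3 Properties of the Loss Function

### 3.1 Cost of a Confident Estimate

The relative entropy of Bernoulli$(h(a))$ with respect to Bernoulli$(h(b))$ is

$$D(a,b)=\int_a^b\big(h(z)-h(a)\big)\,dz\ \le\ \frac{(a-b)^2}{8}. \tag{3}$$

A round with estimate $\theta$ has conditional expected regret $\Delta(\theta,\theta^*)=E\,D(x^\top\theta^*,x^\top\theta)\ge0$, where $x=\theta+\delta$.

**Lemma 1.** *Let $s=\|\theta\|$ and $r=\|\theta^*\|$.*

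*(a) $\Delta(\theta,0)\ge cs^2$.*

*(b) If $(s+\epsilon)r\le s^2/2$, then $\Delta(\theta,\theta^*)\ge\frac{s^2}{32}(1-e^{-s^2/4})\,e^{-(s+\epsilon)r}$.*

*Proof.* (a) We have $D(0,b)=\log\cosh(b/2)$. If $s\le1$, then $b=x^\top\theta$ is bounded, so $D(0,b)\ge cb^2$, and $Eb^2\ge4Js^2$. If $s>1$, Jensen's inequality gives $\Delta\ge\log\cosh(s^2/2)\ge cs^2$.

(b) With probability at least $1/2$ we have $\delta^\top\theta\ge0$, and then $b=x^\top\theta\ge s^2$. Always $a=x^\top\theta^*\le(s+\epsilon)r\le s^2/2$. For $3s^2/4\le z\le s^2$,

$$h(z)-h(a)=h(z)h(-a)(1-e^{a-z})\ge\tfrac14e^{-(s+\epsilon)r}(1-e^{-s^2/4}).$$

Integrate over this interval in (3). ∎

### 3.2 Drift of the Feedback

**Lemma 2.** *Let $r=\|\theta^*\|$. In a round with estimate $\theta$, we have $E[(y-\frac12)\delta]=g\,\theta^*$ for a scalar $g$ with*

$$4J\,h'\big(r(\|\theta\|+\epsilon)\big)\le g\le J,\qquad gr\le\epsilon/2 .$$

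*If $\|\theta\|\le\epsilon/4$, then also $gr\ge c\min(r,1)$.*

*Proof.* If $r=0$, take $g=J$. Otherwise let $\zeta=\delta^\top\theta^*/r$ and $a=\theta^\top\theta^*$. By symmetry the mean is parallel to $\theta^*$, and

$$gr=\tfrac12E\big[\,|\zeta|\,\big(h(a+r|\zeta|)-h(a-r|\zeta|)\big)\big].$$

The displayed bounds follow from $E\zeta^2=4J$, $|\zeta|\le\epsilon$ and the mean value theorem. The event $|\zeta|\ge\epsilon/2$ has constant probability. On it, if $\|\theta\|\le\epsilon/4$, the difference above is at least $h(r\epsilon/4)-h(-r\epsilon/4)\ge c\min(r,1)$. ∎

### 3.3 Regret and Information

Let $\mathcal D$ be the transcript of the $T$ rounds, including the algorithm's random seed. The next lemma is standard [4, 13].

**Lemma 3.** *Let $\theta^*$ have prior density $w$, and let $q(\cdot\mid\mathcal D)$ be any conditional density. Then*

$$\int ER_T(u)\,w(u)\,du\ \ge\ E\log\frac{q(\theta^*\mid\mathcal D)}{w(\theta^*)} .$$

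*Proof.* Let $P_u$ be the law of $\mathcal D$ when the news is $u$. Let $Q$ be its law when each $y_t$ is drawn with mean $h(x_t^\top\theta_t)$ instead. Then $ER_T(u)=\mathrm{KL}(P_u\|Q)$. The left side minus the right side is the relative entropy of $w(u)\,du\,P_u(d\mathcal D)$ with respect to $Q(d\mathcal D)\,q(u\mid\mathcal D)\,du$, which is nonnegative. ∎

One consequence concerns learning the topic. Take $w$ uniform on the unit ball, and let $\hat\theta$ be any estimator, with mean squared error $e_T$ under this prior. Choosing $q=N(\hat\theta,(e_T/\tau)I)$ gives $e_T\ge c\exp(-\frac2\tau\sup ER_T)$. So when $H\ge\sqrt{T\log T}$, an algorithm within $O(1)$ of the minimax regret leaves every estimator with $e_T\ge c(\log T)^{-1-2/\tau}$.

## 4 Lower Bound on Expected Regret

Let $\kappa=1/\log T$. We prove that every algorithm satisfies

$$\sup_{\|\theta^*\|\le\kappa}ER_T(\theta^*)\ge\Phi-\frac\tau2-O(\gamma). \tag{4}$$

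By (2), we may assume that the left side is at most $\tau\log T$. Call round $t$ *quiet* if $\|\theta_t\|\le\kappa$. Call an event *negligible* if its probability is at most $T^{-c}$.

### 4.1 Quiet Rounds Cannot Be Avoided

**Lemma 4.** *Each statement holds outside a negligible event.*

*(a) If $T^{-1/2+\gamma}\le r\le T^{-\gamma}$ and $\|\theta^*\|\le r$, at least $(1-2\gamma)\nu_0(r)$ rounds are quiet.*

*(b) If $H<\infty$ and $\|\theta^*\|\le(1-\gamma)r_0$, at least $(1-\gamma)T$ rounds are quiet.*

*Proof.* (a) Let $n=\lfloor(1-\gamma)\nu_0(r)\rfloor\le T$. Let $t^\dagger$ be the largest $k\le n$ with $\sum_{t\le k}\|\theta_t\|^2\le\kappa^2/r^2$. It is a stopping time, because $\theta_{k+1}$ is determined by the seed and the first $k$ rounds. Lemma 1(a) and Markov's inequality give

$$P_0(t^\dagger<n)\le Cr^2\log^3T.$$

The log-likelihood ratio of $P_{\theta^*}$ to $P_0$ at time $t^\dagger$ is $\Xi=\sum_{t\le t^\dagger}\xi_t$, where $\xi_t=L_t(0)-L_t(\theta^*)$. By (3), the conditional mean of $\xi_t$ under $P_{\theta^*}$ is at most $r^2(\|\theta_t\|^2+4J)/8$. These means sum to at most

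$$1+nJr^2/2\le1+2(1-\gamma)\log(1/r).$$

Also $|\xi_t|\le r(\|\theta_t\|+\epsilon)$, and the squares of these bounds sum to $O(\log(1/r))$. By Azuma–Hoeffding, the event $\Xi>(2-\gamma)\log(1/r)$ is negligible. Changing measure,

$$P_{\theta^*}(t^\dagger<n)\le T^{-c}+r^{-(2-\gamma)}\cdot Cr^2\log^3T ,$$

which is negligible. When $t^\dagger=n$, at most $r^{-2}=o(\nu_0(r))$ of the first $n$ rounds are not quiet.

(b) Here $r=\|\theta^*\|=O(\kappa^3)$. So Lemma 1(b) applies to all $s\ge\kappa$ and gives $\Delta\ge cs^2\min(1,s^2)e^{-sr}$. For $\kappa\le s\le1$ this is at least $c\kappa^4$. On $[1,H]$ the log-concave function $s^2e^{-sr}$ is smallest at an endpoint, and

$$H^2e^{-Hr}\ge H^2(TH^2)^{\gamma-1}\ge T^{\gamma-1}.$$

Thus each round that is not quiet costs at least $cT^{\gamma-1}$. The expected number of such rounds is at most $CT^{1-\gamma}\log T$, and Markov's inequality finishes the proof. ∎

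### 4.2 Quiet Rounds Reveal the News

Let $\hat\theta_n$ minimize the total loss of the first $n$ quiet rounds over $\|u\|\le\kappa$. Let $Z_n$ be the sum of $(y_t-h(x_t^\top\theta^*))x_t$ over the same rounds. If there are fewer than $n$ quiet rounds, use all of them.

**Lemma 5.** *Let $\|\theta^*\|\le\kappa$ and $n\ge T^\gamma$. Then $E\|Z_n\|^2\le(1+o(1))\tau Jn$. Outside a negligible event, if there are at least $n$ quiet rounds, then*

$$\|\hat\theta_n-\theta^*\|\le\frac{\|Z_n\|}{(1-\gamma)Jn}.$$

*Proof.* Whether a round is among the first $n$ quiet rounds is predictable. So $Z_n$ is a martingale sum with at most $n$ terms, each of conditional second moment at most $(\kappa^2+4\tau J)/4$.

Each $x_tx_t^\top$ has conditional mean at least $4JI$. By Azuma–Hoeffding, outside a negligible event, the sum over $n$ quiet rounds is at least $(1-\gamma/2)4JnI$. In these rounds $h'(x_t^\top u)=\frac14-o(1)$ for $\|u\|\le\kappa$. Hence the total loss is $(1-\gamma)Jn$-strongly convex on this ball. Its gradient at $\theta^*$ is $-Z_n$, and the claim follows from the optimality condition at $\hat\theta_n$. ∎

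### 4.3 The Least Favorable Prior

Let $a_j=T^{-\gamma}e^{-\gamma j}$, and let $m$ be the largest index with $a_m\ge T^{-1/2+\gamma}$. If $r_0>a_m$, then $W_2=o(W_1)$, and we reset $m=0$. Define shells and a central ball, each with a sample size:

$$U_j=\{e^{\gamma^2}a_{j+1}\le\|u\|\le a_j\},\qquad n_j=\lfloor(1-2\gamma)\nu_0(a_j)\rfloor\qquad(0\le j<m),$$

$$U_m=\{\|u\|\le(1-\gamma)r_0\},\qquad n_m=\lfloor(1-\gamma)T\rfloor .$$

Let the prior density be $w=(Jn_j/2\pi)^{\tau/2}/W_-$ on $U_j$, where $W_-$ normalizes it. It is supported in $\|u\|\le\kappa$.

The central ball contributes $(1-O(\gamma))W_1$ to $W_-$. Shell $j$ contributes

$$(1-O(\gamma))\,\frac{\tau\gamma\,(2\log(1/a_j))^{\tau/2}}{\Gamma(\tau/2+1)} .$$

When shells are present, the numbers $\log(1/a_j)$ run from $\gamma\log T$ to $(\frac12-\gamma)\log T-O(\gamma)$ in steps of $\gamma$. Their contributions therefore sum to $(1-O(\gamma))W_2$. In both cases $W_-=(1-O(\gamma))W$.

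Let $\hat\jmath$ be the first $j<m$ with $\|\hat\theta_{n_j}\|\ge e^{\gamma^2/2}a_{j+1}$, or $m$ if there is none. Suppose that $\theta^*\in U_i$, and consider $j\le i$ with $j<m$. Then $\|\theta^*\|\le a_j$ and $n_ja_j^2\ge c\log T$. Lemmas 4(a) and 5, with Azuma–Hoeffding for $Z_{n_j}$, show that outside a negligible event

$$\|\hat\theta_{n_j}-\theta^*\|<\gamma^2a_{j+1}/2 .$$

There are $O(\log T)$ such indices, and these inequalities together force $\hat\jmath=i$. We conclude, using Lemma 4(b) when $i=m$, that outside a negligible event $\hat\jmath=i$ and the error bound of Lemma 5 holds for $n_i$.

Now apply Lemma 3 with

$$q=(1-\kappa)\,N\big(\hat\theta_{n_{\hat\jmath}},(Jn_{\hat\jmath})^{-1}I\big)+\kappa w .$$

On the negligible event, $\log(q/w)\ge\log\kappa$. Outside it,

$$\log\frac{q(\theta^*\mid\mathcal D)}{w(\theta^*)}\ge\log(1-\kappa)+\log W_--\frac{\|Z_{n_i}\|^2}{2(1-\gamma)^2Jn_i}.$$

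Take expectations, using Lemma 5 and $\log W_-=O(\log T)$. This proves (4). ∎

## 5 Performance of a Learn-and-Bet Algorithm

The algorithm alternates *learning rounds* with *bets*. Learning rounds run exponential weights on the ball of radius $\rho=\Phi^{-2}$, with rate $\eta=e^{-\rho(\rho+\epsilon)}$. By (2), $r_0=o(\rho)$. In this section the indices $n$ and $i$ count learning rounds only.

Put $r_1=\max\{(1+2\gamma)r_0,\sqrt{(\log T)/T}\}$ and $\ell(r)=\max\{\log(1/r),\gamma\log T\}$. Define a nonincreasing function by $\nu(r)=T$ for $r\le r_1$, and

$$\nu(r)=\min\Big\{T,\ \frac{4(1+10\gamma)\,\ell(r)}{J\,(r-(1+\gamma)r_0)^2}\Big\}\qquad(r>r_1).$$

The prior density on $\|u\|\le\rho$ is

$$w(u)=\frac1{W_+}\Big(\frac{J\,\nu(\|u\|/(1+\gamma))}{2\pi}\Big)^{\tau/2},$$

where $W_+$ normalizes it. The *checkpoints* are the integers $\lceil(1+\gamma)^k\rceil$, $k\ge0$, that lie in $[\sqrt\Phi,T]$. For a checkpoint $n$, set

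$$B_n=\sqrt{2(1+5\gamma)Jn\log(n\Phi^7)},\qquad \lambda_n=n^{-1/2}+(1+\gamma)r_0,\qquad v_n=\Phi+\log n,$$

$$s_n=\min\{H,\,10v_n\sqrt n\},\qquad s_n'=\min\{H,\,s_n\log^2T\}.$$

> **Algorithm 1** Learn-and-Bet (halted after $T$ rounds in total)
>
> For $n=1,2,\dots$:
> 1. Play the mean $\theta_n$ of the density proportional to $w(u)\exp(-\eta\sum_{i<n}L_i(u))$.
> 2. Compute $S_n=\sum_{i\le n}(y_i-\frac12)\delta_i$.
> 3. If $n$ is a checkpoint and $\|S_n\|\ge B_n+Jn\lambda_n$, run Bet$(n,S_n/\|S_n\|)$.

> **Algorithm 2** Bet$(n,d)$
>
> 1. Play $s_nd$ for $\lceil\log^2T\rceil$ rounds (the probation).
> 2. Play $s_n'd$ in all later rounds.
>
> At the first negative feedback in either step, abort and discard the data of this bet.

Bets do not influence the learning rounds. For the analysis we may therefore generate $T$ learning rounds with their own randomness, of which the algorithm executes the first $N$.

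Write $r=\|\theta^*\|$. By Lemma 2, $S_n=G_n\theta^*+M_n$, where $M_n$ is a martingale and

$$0\le G_n\le Jn,\qquad G_nr\le\epsilon n/2. \tag{5}$$

In any unit direction, the increments of $M_n$ are bounded by $\epsilon$ and have conditional variance at most $J$. Also $B_n=o(n)$ at checkpoints, and $(1-\gamma)^2(1+5\gamma)\ge1+2\gamma$. Freedman's inequality on a $\gamma$-net of the sphere gives

$$P(\|M_n\|>B_n)\le C(n\Phi^7)^{-1-\gamma}. \tag{6}$$

### 5.1 Cost of the Bets

**Lemma 6.** *Condition on the history at the start of a bet at checkpoint $n$.*

*(a) The expected total loss of the bet is at most $Cnv_n^6$.*

*(b) Suppose $\|M_n\|\le B_n$ and $\|S_n\|\ge B_n+Jn\lambda$ for some $\lambda\ge\lambda_n$. Then the bet aborts with probability at most $Ce^{-8v_n}+CTe^{-H\lambda}$, and its expected total loss is $o(1/\log T)$.*

*Proof.* At a large radius $s$, positive feedback costs at most $e^{-s^2/2}$ and negative feedback at most $2s^2$. Since $s_n\ge10\Phi$ and $s_n'\ge\log^2T$, all positive feedback in a bet costs $o(1/\log T)$. It remains to bound the cost of the negative feedback, which occurs at most once.

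(a) During probation this cost is at most $200nv_n^2$. For the later rounds there are two cases.

Suppose $s_n'=H$, so that $H\le10v_n\sqrt n\log^2T$. If $H\le T^{1/4}$, then $\Phi\ge c\log T$. Otherwise $\log n\ge c\log T$. Either way $\log T\le Cv_n$, and so $2H^2\le Cnv_n^6$.

Suppose $s_n'<H$, and let $a=s_nd^\top\theta^*$.

- If $a\le1+\epsilon r/2$, each probation round has $x^\top\theta^*\le1$ with constant probability. The bet then survives probation with probability at most $e^{-c\log^2T}$.
- If $a>1+\epsilon r/2$, every later round has $x^\top\theta^*\ge a\log^2T-\epsilon r\ge\log^2T$. A later abort then has probability at most $Te^{-\log^2T}$.

Since $s_n'\le T$, both subcases contribute $o(1)$.

(b) We have $G_nd^\top\theta^*\ge\|S_n\|-\|M_n\|\ge Jn\lambda$. By (5), $d^\top\theta^*\ge\lambda$ and $d^\top\theta^*\ge2J\lambda r/\epsilon$. At radius $s$, therefore,

$$x^\top\theta^*\ge\Big(s-\frac{\epsilon^2}{2J\lambda}\Big)d^\top\theta^* .$$

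So negative feedback has probability at most $Ce^{-s\lambda}$, with $C=e^{\epsilon^2/(2J)}$. We sum over three kinds of round.

- Rounds at radius $H$ give abort probability at most $CTe^{-H\lambda}\le CT^{-\gamma}H^{-2}$.
- Probation rounds at radius $s_n<H$ give at most $C\lceil\log^2T\rceil e^{-10v_n}\le Ce^{-8v_n}$, by (2).
- Later rounds at radius $s_n'<H$ give at most $CTe^{-10v_n\log^2T}\le CT^{-3}e^{-8v_n}$.

Multiplying each probability by the corresponding $2s^2$ gives $o(1/\log T)$. ∎

There are $O(\log T)$ checkpoints, and $v_n\le\Phi(1+\log n)$. By (6) and Lemma 6, the expected loss of all bets together is at most

$$o(1)+\frac C\Phi\sum_{\text{checkpoints }n}n^{-\gamma}(1+\log n)^6=o(1). \tag{7}$$

Losses are nonnegative, so the bets also add $o(1)$ to the regret. The learning rounds add $E\sum_{n\le N}\Delta(\theta_n,\theta^*)$, which we bound next.

### 5.2 News of Large Norm

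**Lemma 7.** *Let $r>\rho/2$ and $\bar r=\min(r,1)$. Then $EN\le C\sqrt\Phi/\bar r^2$, and the learning rounds have expected regret $O(\sqrt\Phi)$.*

*Proof.* Consider a checkpoint $n\ge\sqrt\Phi/\bar r^2$. Since $1/\bar r\le2\Phi^2$, we have $B_n=o(n\bar r)$ and $\lambda_n=o(\bar r)$. Lemma 2 gives $G_nr\ge cn\bar r$. So if $\|M_n\|\le B_n$, the test is passed and Lemma 6(b) applies with $\lambda=c'\bar r$. Here $H\lambda\ge c\log^2T$.

With (6), this gives $P(N>n)\le Cn^{-1-\gamma}$. Summing over the intervals between checkpoints bounds $EN$.

Each learning round has $\Delta\le C\bar r^2$. For $r\le1$ this follows from (3) and $\|\theta_n-\theta^*\|\le3r$. For $r>1$ it holds because $L_n(\theta_n)\le C$. ∎

### 5.3 News of Small Norm

**Lemma 8.** *If $r\le\rho/2$, the learning rounds have expected regret at most $\Phi-\tau/2+O(\gamma)$.*

*Proof.* Let $m$ be the first checkpoint that is at least $\nu(r)$, or $m=T$ if there is none. Let $r_+=\max(r,r_1)$. The definitions give

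$$\nu(r)\le m\le(1+2\gamma)\nu(r),\qquad mr_+^2\ge c\log T,\qquad m\ge\log T .$$

*Step 1: the prior.* Rescale the integral defining $W_+$ by $1+\gamma$, and compare it with (1).

- The region $\|u\|\le r_1$ contributes at most $(1+O(\gamma))W_1+O(\log^{\tau/2}T)$.
- In the region $r_1<\|u\|\le r_1/\gamma$ we have $\|u\|-(1+\gamma)r_0\ge\gamma\|u\|/2$. It contributes $O(\log^{\tau/2}T)$.
- Elsewhere $\|u\|-(1+\gamma)r_0\ge(1-\gamma)\|u\|$. This region contributes at most $(1+O(\gamma))W_2$.

Hence $W_+\le(1+O(\gamma))W$. Since $\nu$ is nonincreasing and $\nu(r_+)=\nu(r)$,

$$w(u)\ge\Big(\frac{Jm}{2\pi}\Big)^{\tau/2}e^{-\Phi-O(\gamma)}\qquad\text{whenever }\|u-\theta^*\|\le\gamma r_+ . \tag{8}$$

*Step 2: exponential weights.* As a function of $z=x^\top u$, the loss satisfies $L''/(L')^2\ge e^{-|z|}$. So $e^{-\eta L_i(u)}$ is concave on $\|u\|\le\rho$. Jensen's inequality and telescoping give, on every path,

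$$X_n:=\sum_{i\le n}\big(L_i(\theta_i)-L_i(\theta^*)\big)\le-\frac1\eta\log\int e^{-\eta\sum_{i\le n}(L_i(u)-L_i(\theta^*))}\,w(u)\,du. \tag{9}$$

These losses are $(\rho+\epsilon)$-Lipschitz. Restricting the integral to $\|u-\theta^*\|\le1/T$ and using (8) shows that $X_n\le C\log T$ for all $n\le T$.

*Step 3: learning ends by round $m$.* We claim that $P(N>m)=o(1/\log T)$. We may assume $m<T$. Then $r>r_1$, and $\nu(r)$ equals the second term in its definition. Lemma 2 gives $G_m\ge(1-o(1))Jm$. Also $\log(m\Phi^7)\le(2+o(1))\ell(r)$. Therefore

$$G_mr-Jm\lambda_m\ge(1-o(1))\sqrt{4(1+10\gamma)Jm\,\ell(r)},$$

$$B_m\le(1+o(1))\sqrt{4(1+5\gamma)Jm\,\ell(r)} .$$

If the test at $m$ is not passed, then $M_m^\top\theta^*/r\le-c\sqrt{m\log T}$. This has probability at most $T^{-c}$ by Azuma–Hoeffding. The claim now follows from (6) and Lemma 6(b).

The event $\{N>m\}$ is decided before learning round $m+1$, and $\Delta\ge0$. Hence

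$$E\sum_{n\le N}\Delta(\theta_n,\theta^*)\le EX_m+E\big[(X_T-X_m)\mathbf 1\{N>m\}\big].$$

The variable $e^{-X_m}$ is a likelihood ratio with mean $1$, and $-X_m\le\log T+e^{-X_m}/T$. So the last expectation is at most $C\log T\cdot P(N>m)+1/T=o(1)$.

*Step 4: the first $m$ rounds.* Let $Z=\sum_{i\le m}(y_i-h(x_i^\top\theta^*))x_i$ and $\Lambda=(1+\gamma)Jm$. By Azuma–Hoeffding, the event

$$\mathcal E=\Big\{\sum_{i\le m}x_ix_i^\top\preceq4\Lambda I,\quad\|Z\|\le\sqrt m\,(\log T)^{1/4}\Big\}$$

has probability $1-o(1/\log T)$. On $\mathcal E$, since $h'\le1/4$,

$$\sum_{i\le m}\big(L_i(\theta^*+v)-L_i(\theta^*)\big)\le\frac\Lambda2\Big\|v-\frac Z\Lambda\Big\|^2-\frac{\|Z\|^2}{2\Lambda}.$$

The ball $\|v\|\le\gamma r_+$ has radius at least $c\sqrt{(\log T)/m}$. On $\mathcal E$ it therefore carries mass $1-o(1)$ under $N(Z/\Lambda,(\eta\Lambda)^{-1}I)$. Insert this and (8) into (9). Since $\Phi/\eta=\Phi+o(1)$, we get

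$$X_m\le\Phi+O(\gamma)-\frac{\|Z\|^2}{2\Lambda}\qquad\text{on }\mathcal E .$$

Finally, $E\|Z\|^2=\sum_iE[h'(x_i^\top\theta^*)\|x_i\|^2]\ge(1-o(1))\tau Jm$. Azuma–Hoeffding gives $E\|Z\|^4=O(m^2)$, so the same lower bound holds for $E[\|Z\|^2\mathbf 1_{\mathcal E}]$. Outside $\mathcal E$ we use $X_m\le C\log T$. Thus $EX_m\le\Phi-\tau/2+O(\gamma)$. ∎

*Proof of Theorem 1.* By (7) and Lemmas 7 and 8, Algorithm 1 has expected regret at most $\Phi-\tau/2+O(\gamma)$ for every $\theta^*$. Combine this with (4) and let $\gamma\to0$. ∎

## 6 Training Regret and Fixed Radius

### 6.1 Bounding Training Regret by Expected Regret

*Proof of Theorem 2.* The lower bound holds because $\theta^*$ is one of the comparators in $R_T$. For the upper bound, run Algorithm 1 with $\gamma=1/200$, and put

$$Y_n=\sum_{i\le n}L_i(\theta^*)-\inf_{u\in\mathbb R^\tau}\sum_{i\le n}L_i(u).$$

Losses are nonnegative, so $E[R_T]$ is at most the sum of (7), the expected regret of the learning rounds, and $EY_N$.

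If $r>1$, then $EY_N\le E\sum_{i\le N}L_i(\theta^*)\le(\log2)\,EN$. Lemma 7 gives $E[R_T]=O(\sqrt\Phi)$, which suffices.

Let $r\le1$, and consider a dyadic block $a\le n\le2a$. Outside an event of probability $Ce^{-ca}$, we have $\sum_{i\le a}x_ix_i^\top\succeq2JaI$. Every cumulative loss in the block is then $\mu a$-strongly convex on the unit ball about $\theta^*$, for a constant $\mu>0$. If its gradient $Z^{(n)}$ at $\theta^*$ has norm below $\mu a/2$, its global minimum lies in that ball, and $Y_n\le\|Z^{(n)}\|^2/(2\mu a)$. Azuma–Hoeffding gives

$$P\Big(\max_{a\le n\le2a}Y_n>z\Big)\le Ce^{-cz}\qquad(0<z<\mu a/8).$$

Since $Y_n\le Ca$ always, this extends to all $z$ with other constants. A union bound over the $O(\log T)$ blocks gives $EY_N\le E\max_{n\le T}Y_n=O(\log\log T)$. ∎

### 6.2 Fixed Radius

*Proof of Theorem 3.* Constants may now depend on $H$. For large $T$, an algorithm for radius $H$ is also one for radius $\log^4T$, and the ball in (4) lies in $\mathcal F$. So (4) gives $V(T,H)\ge\frac\tau2\log T-O(\log\log T)$.

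The upper bound is the SGD argument of [1, 5] in a suitable norm. With $x=\theta+\delta$, let $\mathcal I(\theta,u)=E[h'(x^\top u)xx^\top]$. This matrix is Lipschitz on $\mathcal F^2$ and is at least $\sigma I$, where $\sigma=4Jh'(H(H+\epsilon))$. We use this modulus instead of the one in [1, Lemma 4], whose derivation has $h$ in place of $h'$.

Let $K\subseteq\mathcal F$ be closed and convex with $\theta^*\in K$, and suppose $\mathcal I\succeq A\succ0$ on $K^2$. With $g_t=\nabla L_t(\theta_t)$, let $\theta_{t+1}$ be the projection of $\theta_t-A^{-1}g_t/t$ onto $K$ in the norm $\|\cdot\|_A$. Writing $d_t=E\|\theta_t-\theta^*\|_A^2$, we have

$$E\Delta(\theta_t,\theta^*)\le E[g_t^\top(\theta_t-\theta^*)]-\frac{d_t}2\le\frac{t-1}2d_t-\frac t2d_{t+1}+\frac{E[g_t^\top A^{-1}g_t]}{2t}.$$

So the expected regret is at most $\sum_tE[g_t^\top A^{-1}g_t]/(2t)$.

First run $n_0=\lceil\log^6T\rceil$ rounds with $K=\mathcal F$ and $A=\sigma I$. This costs $O(\log\log T)$. Let $\hat\theta$ minimize the total loss of these rounds over $\mathcal F$. By Azuma–Hoeffding, with probability at least $1-1/T$ that loss is $\sigma n_0/2$-strongly convex and its gradient at $\theta^*$ has norm at most $\sqrt{n_0}\log T$. Then $\|\hat\theta-\theta^*\|\le1/\log T$. The failure event adds $O(1)$ to the regret.

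Now restart with $K=\{u\in\mathcal F:\|u-\hat\theta\|\le1/\log T\}$ and $A=(1-C/\log T)\,\mathcal I(\hat\theta,\hat\theta)$, with $C$ large enough that $\mathcal I\succeq A$ on $K^2$. When $\theta^*\in K$,

$$E[g_tg_t^\top\mid\text{past}]=\mathcal I(\theta_t,\theta^*)+O(\log^{-2}T)\preceq\big(1+O(1/\log T)\big)A .$$

The remaining rounds therefore cost at most $\frac\tau2\log T+O(1)$. ∎

## 7 Conclusion

We have determined how far the expected regret bound of [1] can be improved when $\tau$ and $\epsilon$ are fixed and the horizon is known. For a fixed radius the order $\log T$ is necessary, and the best leading constant is $\tau/2$. For $H\ge\log^4T$ the minimax value is $\log W-\tau/2+o(1)$. As the radius grows, this falls to $(\tau/2+1)\log\log T+O(1)$ and no further. The gain comes from selecting predictable users, and an algorithm that achieves it in full cannot learn the topic at any polynomial rate. For radii that tend to infinity but stay below $\log^4T$, we have proved only the lower bound $\frac\tau2\log T-O(\log\log T)$.
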